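# On the Exact Constants and Inverse Estimates for Approximation by Neural Networks with Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Li [18] bounded the error of the interpolating network with triangular activation function and mesh size $h$ by $\frac98\omega_2(f,h)$. For a general step $h/L$ in the modulus, an inequality of Păltănea gives the constant $\frac{L^2}{8}+1$. In this paper we determine the best constant for every $L>0$, and at every point, as the limit of a geometrically convergent recursion. In the uniform norm it is always smaller than Păltănea's. It equals $\frac{L^2}{8}+\frac12$ for even $L$ and $\frac{L^2}{8}+\frac{13}{24}$ for odd $L\ge3$, and we find its two-term asymptotics for real $L$. We also show that $\omega_2(f,h)$ is equivalent to the largest error of about $\log_2 n$ of these networks, and that this number has the optimal order.

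**Key Words:** Neural network operators, modulus of smoothness, exact constant, Takagi function, strong converse inequality.

**AMS Subject Classifications:** 41A44, 41A25, 41A27, 41A36

## 1 Introduction

A feed-forward neural network with one input and one hidden layer computes a function

$$\sum_{j=0}^n c_j\sigma(a_jx+b_j),$$

where $\sigma$ is the activation function. If $\sigma$ is continuous and sigmoidal, such sums are dense in $C[a,d]$ (see [5]). Networks whose coefficients are values of the target function give explicit approximants, and direct and inverse theorems for them can be found in [3, 4, 10, 16, 18].

Let $h=\frac{d-a}{n}$ and $x_k=a+kh$. With the triangular function $\varphi_1(x)=c\big(1-\frac{|x|}{2\mu_0}\big)_+$, $c>0$, which is a difference of two ramp functions, Li [10] defined

$$N_{n,1}(f,x):=\frac{\sum_{k=0}^n f(x_k)\varphi_1\left(\frac{x-x_k}{h}\right)}{\sum_{k=0}^n\varphi_1\left(\frac{x-x_k}{h}\right)}.$$

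Write $\Delta_t^2f(x)=f(x-t)-2f(x)+f(x+t)$ and

$$\omega_2(f,\delta;I):=\sup\{|\Delta_t^2f(x)|:\ 0\le t\le\delta,\ x\pm t\in I\}.$$

We omit $I$ when $I=[a,d]$. All functions are real valued, and $\|\cdot\|$ is the uniform norm.

Yu, Qian and Li [18] showed that, for $0<\mu_0\le\frac12$, an estimate by $\omega_2$ is possible only when $\mu_0=\frac12$. We fix this value and write $N_n=N_{n,1}$. Then $N_nf$ is the polygonal line interpolating $f$ at the nodes. Theorem 3.2 of [18] states that

$$\|N_nf-f\|\le\tfrac98\,\omega_2(f,h),\qquad f\in C[a,d].\tag{1.1}$$

For $L>0$, let $K_n(L)$ be the least constant in

$$\|N_nf-f\|\le K_n(L)\,\omega_2(f,h/L),\qquad f\in C[a,d],$$

and let $K(L):=\sup_nK_n(L)$. Two earlier results already contain (1.1). The inequality of Burkill [2] and Whitney [17] gives $K(L)\le1$ for $L\le2$. Păltănea [13, 14] proved that a positive linear operator $T$ preserving affine functions satisfies

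$$|T(f,x)-f(x)|\le\Big(1+\frac{T((t-x)^2,x)}{2\delta^2}\Big)\omega_2(f,\delta).$$

Since $N_n((t-x)^2,x)\le h^2/4$, this gives

$$K(L)\le\frac{L^2}{8}+1,\qquad L>0,\tag{1.2}$$

and (1.1) is the case $L=1$. We know of no better published bound for general $L$. Related estimates are discussed in [8]. The number $(k^2+1)/2$, which appears below as $K(2k)$, also occurs in Pichugov's work [15] on a different quantity, the best approximation of periodic functions.

Our first aim is to replace (1.2) by exact results. We prove the following.

(1) For every $L>0$, the best pointwise constant is the function $W_L$ constructed in Section 2, and $K(L)=\sup W_L$ (Theorem 3.1).

(2) Inequality (1.2) is strict for every $L$. Moreover, for every $n$,

$$K_n(L)=\begin{cases}1,&0<L\le2,\\[2pt] \frac32,&2<L\le\frac73,\\[2pt] \frac{L^2}{8}+\frac12,&L=2,4,6,\dots,\\[2pt] \frac{L^2}{8}+\frac{13}{24},&L=3,5,7,\dots\end{cases}\tag{1.3}$$

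(Theorem 3.2). The first line is the classical case.

(3) Uniformly in $n$, we have $K_n(L)=\frac{L^2}{8}+\kappa(L)+O\big(\frac{\log L}{L}\big)$, where $\kappa$ is an explicit periodic function with maximum $\frac59$ (Theorem 3.3).

Our second aim is to answer, for $N_n$, the question on inverse results in [18, Remark 3.1]. The classical inverse theorems for splines with equidistant knots use all the partitions in a whole range, such as those with between $n$ and $2n$ intervals (see [12] and [6, Chapter 12]). We show that $1+\lceil\log_2n\rceil$ partitions suffice. More generally, with $r+1$ partitions the best possible constant has the exact order $n^{1/r}$ (Theorem 4.1).

## 2 Some extremal functions

We begin with the one-sided form of the Burkill–Whitney inequality.

**Lemma 2.1.** *Let $g$ be bounded on $[\alpha,\beta]$, where $0<\beta-\alpha\le2$. Suppose that $\Delta_t^2g(u)\ge-1$ whenever $0\le t\le1$ and $u\pm t\in[\alpha,\beta]$. If $\lambda$ is the affine function equal to $g$ at $\alpha$ and $\beta$, then $g\le\lambda+1$ on $[\alpha,\beta]$.*

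*Proof.* We may assume that $\lambda=0$. The step $t=\min\{u-\alpha,\beta-u\}$ gives $2g(u)\le1+\sup g$. Hence $\sup g\le1$. □

Fix $L>0$. Let $\chi$ be the indicator function of $(0,L)$, and put

$$\rho(u)=\min\{1,u,L-u\},\qquad p(u)=\tfrac12u(L-u),\qquad M=1+\tfrac{L^2}{8}.$$

Note that $\Delta_t^2p=-t^2$. For a bounded function $g$ on $[0,L]$, define

$$Bg(u):=\tfrac12\chi(u)+\tfrac12\inf_{0\le t\le\rho(u)}\big(g(u-t)+g(u+t)\big),$$

and set

$$w_0=0,\qquad w_{k+1}=Bw_k.$$

Recursions of this kind come from gambling theory [7]. This one corresponds to minimizing the duration of a fair game with stakes at most $1$, but no probability is needed below.

Let $\mathcal A_L$ be the class of bounded functions $g$ on $[0,L]$ such that $g(0)=g(L)=0$ and $\Delta_t^2g(u)\ge-1$ for $0\le t\le\rho(u)$. The last condition is equivalent to $g\le Bg$.

**Proposition 2.1.** *The sequence $w_k$ increases to a lower semicontinuous function $W_L$, and*

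$$0\le W_L-w_k\le M\Big(1-\frac1{2M}\Big)^k.\tag{2.1}$$

*The function $W_L$ is the largest element of $\mathcal A_L$. It satisfies*

$$W_L=BW_L,\qquad W_L(L-u)=W_L(u),\qquad p\le W_L\le p+1.$$

*Proof.* The operator $B$ preserves order. For $0<u<L$, the choice $t=\rho(u)$ gives

$$B(p+\chi)(u)\le p(u)+\tfrac12\big(1-t^2+\chi(u-t)+\chi(u+t)\big)\le p(u)+1,$$

because either $t=1$ or one of $u\pm t$ is an endpoint. Thus $B(p+\chi)\le p+\chi$. By induction,

$$0\le w_k\le w_{k+1}\le p+\chi\le M.$$

So the limit $W_L$ exists, and every $w_k$ belongs to $\mathcal A_L$.

Let $g\in\mathcal A_L$, and choose $R\ge1$ with $g\le R\chi$. For $0\le\theta\le1$,

$$B(\theta g)=\theta Bg+\frac{1-\theta}{2}\chi\ge\Big(\theta+\frac{1-\theta}{2R}\Big)g.$$

Induction now yields

$$w_k\ge\Big(1-\big(1-\tfrac1{2R}\big)^k\Big)g.\tag{2.2}$$

Hence $g\le W_L$, and in particular $p\le W_L$. Taking $g=w_l$ and $R=M$ in (2.2), and letting $l\to\infty$, we get (2.1). Since $\|Bg_1-Bg_2\|\le\|g_1-g_2\|$, it follows that $W_L=BW_L$. Thus $W_L\in\mathcal A_L$.

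Symmetry passes from $w_k$ to $w_{k+1}$. So does lower semicontinuity: writing $t=\theta\rho(u)$, we minimize a jointly lower semicontinuous function of $(u,\theta)$ over the compact set $0\le\theta\le1$. Both properties pass to the increasing limit. □

The class $\mathcal A_L$ restricts second differences from one side only, whereas $\omega_2$ restricts them from both sides. The key fact is that the largest element of $\mathcal A_L$ satisfies the other restriction too.

**Proposition 2.2.** *For every $L>0$, we have $\omega_2(W_L,1;[0,L])\le1$.*

*Proof.* Let $0\le\alpha<\beta\le L$. Subtract an affine function from $W_L$ to obtain a function $U$ on $[0,L]$ with $U(\alpha)=U(\beta)=0$. We claim that

$$m_*:=\inf_{[\alpha,\beta]}U\ge-\tfrac12.\tag{2.3}$$

Suppose not, and choose $v\in(\alpha,\beta)$ with $U(v)<\min\{-\frac12,m_*+\frac12\}$. By lower semicontinuity, the infimum in $W_L(v)=BW_L(v)$ is attained at some $s\in[0,\rho(v)]$. Thus

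$$U(v)=\tfrac12+\tfrac12\big(U(v-s)+U(v+s)\big),$$

and necessarily $s>0$. Let $\lambda$ be the affine function equal to $U$ at $v\pm s$. Then

$$\lambda(v)=U(v)-\tfrac12<\min\{-1,m_*\}.\tag{2.4}$$

Let $e$ be either endpoint of $[\alpha,\beta]\cap[v-s,v+s]$. If $e=v\pm s$, then $\lambda(e)=U(e)\ge m_*$. Otherwise $e\in\{\alpha,\beta\}$, and Lemma 2.1 on $[v-s,v+s]$ gives $\lambda(e)\ge U(e)-1=-1$. So $\lambda\ge\min\{-1,m_*\}$ at both ends of an interval containing $v$. This contradicts (2.4) and proves (2.3).

Taking $\alpha=u-t$ and $\beta=u+t$ in (2.3), we obtain $\Delta_t^2W_L(u)=-2U(u)\le1$. The bound $\Delta_t^2W_L(u)\ge-1$ for $t\le1$ holds because $W_L\in\mathcal A_L$. □

Next we need a function defined on the whole line. Let $\langle u\rangle=\operatorname{dist}(u,\mathbb Z)$ and $P(u)=\langle u\rangle(1-\langle u\rangle)$, and let $\tau(u)=\sum_{j\ge0}2^{-j}\langle2^ju\rangle$ be the Takagi function. We have

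$$\tau(u)=\langle u\rangle+\tfrac12\tau(2u),\qquad P(u)=\tfrac12\langle u\rangle+\tfrac14P(2u).$$

Define

$$\Phi(u):=\tau(u)-\tfrac12P(u)=\sum_{j=0}^\infty\big(2^{-j}-4^{-j-1}\big)\langle2^ju\rangle.\tag{2.5}$$

This function is continuous, nonnegative, even and $1$-periodic, and it vanishes on $\mathbb Z$. Since $P(2u)=2\langle u\rangle(1-2\langle u\rangle)$, it satisfies

$$\Phi(u)=\tfrac12\big(1-(1-\langle u\rangle)^2\big)+\tfrac12\Phi(2u).\tag{2.6}$$

Takagi type functions are known extremal functions in the theory of approximate convexity [1, 11]. We use the main theorem of Makó and Páles [11]:

*If $\psi:[0,\frac12]\to[0,\infty)$, $\psi(0)=0$, and $\psi(s)/s$ is concave, then $S_\psi(u)=\sum_{j\ge0}2\psi(2^{-j-1})\langle2^ju\rangle$ satisfies $\Delta_t^2S_\psi(u)\ge-2\psi(\langle t\rangle)$ for all real $u$ and $t$.*

**Proposition 2.3.** *We have $\max\Phi=\Phi(\frac13)=\frac59$, and*

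$$-1+t^2\le\Delta_t^2\Phi(u)\le1+t^2,\qquad u\in\mathbb R,\quad0\le t\le1.\tag{2.7}$$

*Proof.* For $\psi(s)=s-s^2/2$ we have $S_\psi=\Phi$. Also $2\psi(\langle t\rangle)=1-(1-\langle t\rangle)^2\le1-t^2$ for $0\le t\le1$. This gives the left inequality in (2.7).

Lemma 2.1 therefore applies to $\Phi(u)-u^2/2$ on $[-1,1]$. This function equals $-\frac12$ at $\pm1$, so it is at most $\frac12$ on $[-1,1]$. Also $\Phi(u)\ge\frac34\langle u\rangle$ by (2.5). By periodicity,

$$0\le\Phi(u)-\tfrac12\langle u\rangle^2\le\tfrac12,\qquad u\in\mathbb R.\tag{2.8}$$

Hence every second difference of $\Phi(u)-\frac12\langle u\rangle^2$ is at most $1$. The function $\langle u\rangle^2-u^2=\min_{k\in\mathbb Z}(k^2-2ku)$ is concave, so the second difference of $\frac12\langle u\rangle^2$ with step $t$ is at most $t^2$. Adding the two bounds proves the right inequality in (2.7).

If $\langle u\rangle\le\frac13$, then (2.8) gives $\Phi(u)\le\frac59$. The inequality $\langle u\rangle+\frac12\langle2u\rangle\le\frac12$ implies $\tau\le\frac23$. So for $\langle u\rangle\ge\frac13$ we have $\Phi(u)\le\frac23-\frac19=\frac59$, with equality at $u=\frac13$. □

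## 3 Exact approximation constants of $N_{n,1}(f,x)$

Some of our extremal functions are discontinuous. The following standard duality argument allows us to use them.

**Lemma 3.1.** *Let $I$ be a compact interval, and let $\ell$ be a finite linear combination of point evaluations on $I$. If $|\ell(f)|\le C\omega_2(f,\delta;I)$ for all $f\in C(I)$, then the same inequality holds for all bounded Borel functions on $I$.*

*Proof.* The set $\Omega=\{(x,t):0\le t\le\delta,\ x\pm t\in I\}$ is compact. By hypothesis, $\Delta^2f\mapsto\ell(f)$ is a well defined functional of norm at most $C$ on a subspace of $C(\Omega)$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ of total variation at most $C$ such that

$$\ell(f)=\int_\Omega\Delta_t^2f(x)\,d\nu(x,t),\qquad f\in C(I).$$

Each side is the integral of $f$ against a finite signed Borel measure on $I$. These two measures agree on $C(I)$, so they are equal. The identity therefore holds for bounded Borel $f$, and the inequality follows. □

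**Theorem 3.1.** *Let $n\ge1$, $L>0$, and $x=x_i+\theta h$, where $0\le i<n$ and $0\le\theta\le1$. Then, for every $f\in C[a,d]$,*

$$|N_n(f,x)-f(x)|\le W_L(\theta L)\,\omega_2\big(f,h/L;[x_i,x_{i+1}]\big).\tag{3.1}$$

*The constant is best possible for every $n$, $L$ and $x$. Consequently,*

$$K(L)=K_1(L)=\sup_{0\le u\le L}W_L(u).\tag{3.2}$$

*Proof.* Let $A$ be any number larger than the modulus in (3.1). Both functions

$$g_\pm(u)=\pm A^{-1}(f-N_nf)(x_i+uh/L),\qquad0\le u\le L,$$

belong to $\mathcal A_L$. Hence $g_\pm\le W_L$, and (3.1) follows.

Suppose that (3.1) holds at $x$ with a constant $C$. Every continuous function on $[x_i,x_{i+1}]$ extends continuously to $[a,d]$. So Lemma 3.1 on $[x_i,x_{i+1}]$ lets us take the Borel function $f(y)=W_L(L(y-x_i)/h)$. The left side is then $W_L(\theta L)$, and the modulus is at most $1$ by Proposition 2.2. Thus $C\ge W_L(\theta L)$.

Finally, (3.1) gives $K_n(L)\le\sup W_L$ for all $n$, and its sharpness gives equality for $n=1$. □

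We record two tools for evaluating the constants. For lower bounds, call a locally bounded Borel function $F$ on $\mathbb R$ *admissible* if $|\Delta_t^2F|\le1$ for $0\le t\le1$. Rescaling $[a,d]$ to $[0,nL]$ and using Lemma 3.1, we get, for every admissible $F$ and every $n$,

$$K_n(L)\ge F(u)-\Big(1-\frac uL\Big)F(0)-\frac uLF(L),\qquad0\le u\le L.\tag{3.3}$$

For upper bounds, put $G=W_L-p$. Then $0\le G\le1$, $G(0)=G(L)=0$, $G(L-u)=G(u)$, and

$$G(u)\le\tfrac12(1-t^2)+\tfrac12\big(G(u-t)+G(u+t)\big),\qquad0\le t\le\rho(u).\tag{3.4}$$

Taking $t=1$, we see that $G$ is convex along every arithmetic progression of difference $1$ in $[0,L]$.

**Theorem 3.2.** *Formula (1.3) holds for every $n\ge1$. Moreover, $K(L)<\frac{L^2}{8}+1$ for every $L>0$.*

*Proof.* Write $W=W_L$ and $K=K(L)=\sup W$.

*Case 1: $0<L\le2$.* Lemma 2.1 gives $K\le1$. The indicator function of $(0,\infty)$ is admissible, so letting $u\to0+$ in (3.3) gives $K_n(L)\ge1$.

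*Case 2: $2<L\le\frac73$.* Let $F=\chi+\frac12\mathbf 1_{\{L/2\}}$ on $\mathbb R$, and let $0<t\le1$. Since $2t<L$, we have $|\Delta_t^2\chi|\le1$. If $u=L/2$, then $\Delta_t^2F(u)=-1$. If $u=L/2\pm t$, then $\Delta_t^2\chi(u)\in\{0,-1\}$, so $\Delta_t^2F(u)=\pm\frac12$. At all other points $\Delta_t^2F=\Delta_t^2\chi$. Thus $F$ is admissible, and $K_n(L)\ge F(L/2)=\frac32$.

For the upper bound, put $V(y)=W(Ly)$ on $[0,1]$. Then $\Delta_t^2V\ge-1$ for $0\le t\le\frac37$. In particular,

$$V(y)\le\tfrac12\big(1+V(2y)\big),\qquad0\le y\le\tfrac37.\tag{3.5}$$

Let $\mathcal C$ be the Cantor set generated from $[\frac17,\frac37]$ by the maps $T_1z=(1-z)/2$ and $T_2z=(1-z)/4$. We have $V(2T_1z)=V(z)$ and $2T_2z=T_1z$. So (3.5) gives $\sup_{\mathcal C}V\le\frac12(1+\sup_{\mathcal C}V)$, that is, $V\le1$ on $\mathcal C$.

We show that $\mathcal C-\mathcal C=[-\frac27,\frac27]$, using Hall's argument [9]. In the construction of $\mathcal C$, each interval of length $l$ is replaced by two end pieces of lengths $l/2$ and $l/4$, separated by a gap of length $l/4$. Suppose that $z\in I-I'$, where $I$ and $I'$ are intervals of the construction with length ratio in $[\frac14,4]$. Split the longer one. Its gap is no longer than the other interval, so we can replace it by one of its two pieces and keep $z$ in the difference set. The new ratio again lies in $[\frac14,4]$. Starting from $I=I'=[\frac17,\frac37]$, we obtain nested intervals shrinking to two points of $\mathcal C$ with difference $z$.

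Now let $x\in[\frac37,\frac47]$, and write $2x-1=y-y'$ with $y,y'\in\mathcal C$. Then $x$ is the midpoint of $y$ and $1-y'$, at distance at most $\frac5{14}$ from each. Hence

$$V(x)\le\tfrac12\big(1+V(y)+V(1-y')\big)\le\tfrac32.$$

Together with (3.5) and symmetry, this gives $K\le\max\{\frac32,\frac{1+K}{2}\}$. So $K\le\frac32$.

*Case 3: $L\ge2$ is an integer.* Put $l=\lfloor L/2\rfloor$. By (2.7), the function $F=p+\Phi$ is admissible, and $F(0)=F(L)=0$. Therefore

$$K_n(L)\ge F\big(l+\tfrac13\big)=\frac{L^2}{8}-\frac12\Big(l+\frac13-\frac L2\Big)^2+\frac59.$$

This equals $\frac{L^2}{8}+\frac12$ for even $L$ and $\frac{L^2}{8}+\frac{13}{24}$ for odd $L$.

For the upper bounds, convexity of $G$ along the integers gives $W(k)\le p(k)$ for $k=0,\dots,L$.

Let $L=2l$. The integers $k\ne l$ divide $[0,L]$ into intervals of length at most $2$, and $p(k)\le\frac{L^2}{8}-\frac12$ at each of them. Lemma 2.1 gives $K\le\frac{L^2}{8}+\frac12$.

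Let $L=2l+1$, and put $A=(L^2-1)/8$. Then $p(l+1)=A$, and $p(k)\le A-1$ for $k\le l-1$. By symmetry it suffices to consider three ranges.

- If $0\le u\le l-1$, Lemma 2.1 between consecutive integers gives $W(u)\le A$.
- If $l-1\le u\le l$, the step $t=u-l+1$ gives $W(u)\le\frac12\big(1+(A-1)+K\big)=\frac12(A+K)$.
- If $l\le u\le l+\frac12$, take $t=l+1-u$. Then $u-t\in[l-1,l]$, so $W(u)\le\frac12\big(1+A+\frac12(A+K)\big)$.

It follows that

$$K-A\le\max\Big\{0,\ \frac{K-A}{2},\ \frac12+\frac{K-A}{4}\Big\}.$$

Hence $K\le A+\frac23=\frac{L^2}{8}+\frac{13}{24}$. This proves (1.3).

It remains to prove that $K<\frac{L^2}{8}+1$. By (1.3), we may assume that $L>2$ and that the fractional part $s$ of $L/2$ is positive. For $0<v<1$, (3.4) with $u=t=v$ gives $G(v)\le1-v^2/2$. Put $y_0=\frac12\min\{s,1-s\}$ and $u=L/2+y$.

If $|y|\le y_0$, the progression of difference $1$ through $u$ has extreme points $s+y$ and $L-(s-y)$. Convexity and symmetry then give $G(u)\le1-s^2/8$. If $|y|>y_0$, then $p(u)\le L^2/8-y_0^2/2$. Therefore

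$$K\le\frac{L^2}{8}+1-\min\Big\{\frac{s^2}{8},\frac{y_0^2}{2}\Big\}<\frac{L^2}{8}+1.\qquad\square$$

For real $L$, define

$$\kappa(L):=\frac12\max_{y\in\mathbb R}\Big\{\Phi\Big(\frac L2+y\Big)+\Phi\Big(\frac L2-y\Big)-y^2\Big\}.$$

By periodicity of $\Phi$, the maximum is attained for some $|y|\le\frac12$, and $\kappa$ has period $2$. Proposition 2.3 gives $0\le\kappa\le\frac59=\kappa(\frac23)$.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $L\ge2$,*

$$\Big|K_n(L)-\frac{L^2}{8}-\kappa(L)\Big|\le C\,\frac{\log L}{L}.$$

*In particular, $\limsup_{L\to\infty}\big(K_n(L)-\frac{L^2}{8}\big)=\frac59$ for every $n$.*

*Proof.* Since $p$ is admissible, $0\le K_n(L)-L^2/8\le1$. So we may assume that $L\ge64$. Put $J=\lceil\log_2L\rceil$ and $\eta=(J+1)/L$. Then $2J+6\le L$ and $6\eta\le1$. All constants in the $O$-terms are absolute.

*Upper bound.* Convexity along the integers gives $G(k)\le k/\lfloor L\rfloor$ for integers $0\le k\le L$.

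Let $1\le v\le L-1$ and $t=1-\langle v\rangle$. One of the points $v\pm t$ is an integer $k$. The other is $v'=2v-k$, and $\Phi(v')=\Phi(2v)$. Subtracting (2.6) from (3.4), we obtain

$$(G-\Phi)(v)\le\tfrac12G(k)+\tfrac12(G-\Phi)(v'),\qquad|k-v|\le1,\quad|v'-v|\le1.$$

Start with $v\in[J,J+1)$ and apply this inequality $J$ times. It is used only at points of $[1,2J]$, and the integers that occur are at most $2J+1$. Since $G-\Phi\le1$,

$$G(v)\le\Phi(v)+\frac{2J+1}{\lfloor L\rfloor}+2^{-J}=\Phi(v)+O(\eta),\qquad J\le v<J+1.\tag{3.6}$$

Let $u=L/2+y$ with $|y|\le2$. Choose $v,w\in[J,J+1)$ with $v\equiv u$ and $w\equiv L-u\pmod1$. The points $v\le u\le L-w$ lie in one progression of difference $1$, and $u=\theta v+(1-\theta)(L-w)$ with $\theta=\frac12+O(1/L)$. Convexity, symmetry and (3.6) yield

$$G(u)\le\theta G(v)+(1-\theta)G(w)\le\tfrac12\big(\Phi(u)+\Phi(L-u)\big)+O(\eta).$$

As $p(u)=L^2/8-y^2/2$, we get $W_L(u)\le L^2/8+\kappa(L)+O(\eta)$. For $|y|>2$ we have $W_L(u)\le p(u)+1<L^2/8$. The upper bound now follows from (3.2).

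*Lower bound.* We blend two translates of a smoothed copy of $\Phi$. Splitting the series (2.5) at $j=J$ gives

$$|\Phi(u+s)-\Phi(u)|\le Js+2^{-J}\le\eta,\qquad0\le s\le1/L.$$

The Steklov mean $\Psi(u)=L\int_0^{1/L}\Phi(u+s)\,ds$ is $1$-periodic and satisfies (2.7). Also

$$0\le\Psi\le1,\qquad|\Psi-\Phi|\le\eta,\qquad|\Psi'|\le L\eta.$$

Define on $\mathbb R$

$$\beta(u)=\frac{u_+-(u-L)_+}{L},\qquad\gamma(u)=\frac{(-u)_++(u-L)_+}{L},\qquad D(u)=\Psi(u-L)-\Psi(u),$$

and

$$H=\Psi+\beta D,\qquad F=p+(1-6\eta)H+\gamma.$$

Let $0\le t\le1$. The functions $u_+$ and $(-u)_+$ both have second difference $(t-|u|)_+$. Hence $|\Delta_t^2\beta|\le\Delta_t^2\gamma\le2/L$. Expanding the product $\beta D$, we find

$$\Delta_t^2H(u)=(1-\beta(u))\Delta_t^2\Psi(u)+\beta(u)\Delta_t^2\Psi(u-L)+E,$$

where

$$E=\big(\beta(u+t)-\beta(u)\big)\big(D(u+t)-D(u-t)\big)+D(u-t)\Delta_t^2\beta(u).$$

By periodicity, $|D(u+t)-D(u-t)|=|D(u+t)-D(u+2-t)|\le4L\eta(1-t)$. Since $|D|\le1$ and $\beta$ has Lipschitz constant $1/L$,

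$$|E|\le4\eta(1-t)+\Delta_t^2\gamma(u).$$

Using $0\le\beta\le1$ and (2.7) for $\Psi$, we conclude that

$$\Delta_t^2F\ge-t^2-(1-6\eta)(1-t^2)-4\eta(1-t)\ge-1$$

and

$$\Delta_t^2F\le-t^2+(1-6\eta)(1+t^2)+4\eta+\frac4L\le1.$$

So $F$ is admissible. We have $F(0)=F(L)=(1-6\eta)\Psi(0)=O(\eta)$. For $|y|\le\frac12$, the evenness of $\Phi$ gives

$$F\Big(\frac L2+y\Big)=\frac{L^2}{8}+\frac12\Big\{\Phi\Big(\frac L2+y\Big)+\Phi\Big(\frac L2-y\Big)-y^2\Big\}+O(\eta).$$

Choosing the maximizing $y$ and applying (3.3) gives the lower bound. □

## 4 Inverse estimates for $N_{n,1}(f,x)$

Write $e_m(f)=\|N_mf-f\|$. A single error cannot control $\omega_2(f,h)$, because $N_m$ reproduces all polygonal lines with its nodes. We determine how many errors are needed.

For integers $n\ge2$ and $r\ge1$, consider the inequality

$$\omega_2\Big(f,\frac{d-a}{n}\Big)\le C\max_{m\in\Lambda}e_m(f)\qquad\text{for all }f\in C[a,d],\tag{4.1}$$

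where $\Lambda$ is a nonempty set of at most $r+1$ integers, each at least $n$. Let $C(n,r)$ be the infimum of the constants $C$ for which (4.1) holds with some such $\Lambda$. The upper bound below uses the classical device of testing a node of one partition inside an interval of another (see [6, Chapter 12]).

**Theorem 4.1.** *Let $b=\lceil n^{1/r}\rceil$. Then*

$$b-1\le C(n,r)\le12b+16.\tag{4.2}$$

*In particular, for $\Lambda_n=\{n\}\cup\{n+2^j:\ j\ge0,\ 2^j<n\}$ and every $f\in C[a,d]$,*

$$\frac1{40}\,\omega_2(f,h)\le\max_{m\in\Lambda_n}\|N_mf-f\|\le\omega_2(f,h).\tag{4.3}$$

*On the other hand, (4.1) can hold only if $r\ge\log n/\log(C+1)$.*

*Proof.* We may take $[a,d]=[0,1]$. Note that $b\ge2$.

For the upper bound, let $\Lambda=\{n\}\cup\{n+b^j:\ j\ge0,\ b^j<n\}$. This set has at most $r+1$ elements, since $b^r\ge n$. Put $E=\max_{m\in\Lambda}e_m(f)$ and $z_k=\Delta_{1/n}^2f(k/n)$. The slope of $N_nf$ jumps by $nz_k$ at $k/n$, so

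$$\Delta_t^2N_nf(x)=\sum_{k=1}^{n-1}nz_k\big(t-|x-k/n|\big)_+.\tag{4.4}$$

Fix $1\le k<n$, and put $\theta=\langle k/n\rangle\in[\frac1n,\frac12]$. Let $j\ge0$ be the least integer with $b^j\theta\ge\frac1{b+1}$. Then $b^j\theta\le\frac b{b+1}$, and hence $b^j<n$. So $m=n+b^j$ belongs to $\Lambda$, is less than $2n$, and satisfies

$$\langle mk/n\rangle=\langle b^j\theta\rangle\ge\frac1{b+1}.$$

Consequently, $N_mf$ is affine on $[\frac kn-t,\frac kn+t]$ for $t=\frac1{2n(b+1)}$. The function $|N_nf-N_mf|$ is at most $2E$ everywhere, and at most $E$ at $k/n$. By (4.4),

$$nt|z_k|=\big|\Delta_t^2(N_nf-N_mf)(k/n)\big|\le6E.$$

Thus $|z_k|\le12(b+1)E$. For every $0\le t\le1/n$ we have $\sum_kn(t-|x-k/n|)_+\le1$. Using (4.4) again,

$$\omega_2(f,1/n)\le4e_n(f)+\omega_2(N_nf,1/n)\le4E+\max_k|z_k|\le(12b+16)E.$$

For the lower bound, suppose that (4.1) holds for some $\Lambda$. Put $m_0=\min\Lambda$ and $q=b-1$, so that $q^r<n\le m_0$. Apply Dirichlet's simultaneous approximation theorem to the at most $r$ numbers $m/m_0$ with $m\in\Lambda\setminus\{m_0\}$. It gives an integer $1\le k\le q^r$ such that

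$$\langle km/m_0\rangle\le1/q,\qquad m\in\Lambda.$$

Let $y=k/m_0$ and $f(x)=(x-y)_+$. Since $1\le k\le m_0-1$,

$$\omega_2(f,1/n)\ge\Delta_{1/m_0}^2f(y)=\frac1{m_0}.$$

For every $m\in\Lambda$,

$$e_m(f)=\frac{\langle my\rangle(1-\langle my\rangle)}{m}\le\frac1{qm_0}.$$

Hence $C\ge q$, which proves (4.2). It also gives $n^{1/r}\le C+1$, which is the last assertion.

Finally, $r=\lceil\log_2n\rceil$ gives $b=2$ and the left inequality in (4.3). The right inequality follows from $K(1)=1$. □

**Remark 4.1.** The proof of Theorem 3.1 uses only one interval between nodes. It therefore applies to polygonal interpolation at arbitrary nodes: on an interval $[x_i,x_{i+1}]$ of length $h_i$, the best constant in front of $\omega_2(f,\delta;[x_i,x_{i+1}])$ at the point $x$ is $W_{h_i/\delta}((x-x_i)/\delta)$. For noninteger $L>\frac73$, the constant $K(L)$ is determined by (2.1) and (3.2), but we have not found a closed formula for it. For these $L$ we also leave open whether $K_n(L)$ depends on $n$. By Theorem 3.3, any such dependence is $O(L^{-1}\log L)$.
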